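# AN ELEMENTARY EXISTENCE PROOF FOR VISCOSITY SOLUTIONS OF BILEVEL PROBLEMS WITH NASH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the theorem of Lignola and Morgan on the existence of viscosity solutions for intermediate bilevel problems with Nash equilibrium constraints, under their compactness, coercivity and semicontinuity assumptions. The only tool is the Weierstrass theorem. Their auxiliary epiconvergence statement is not used. It is recovered afterwards in the neighbourhood sense and, for first countable spaces, in the sequential sense. An example shows that the sequential version can fail without first countability.

2020 Mathematics Subject Classification: 49J45, 91A65.

Keywords and phrases: bilevel problem, Nash equilibrium, viscosity solution, gap function.

## 1. Introduction

Let $T'$ be a nonempty subset of a Hausdorff space $(T,\tau)$, and let $K=K_1\times\dots\times K_k$ be a product of nonempty topological spaces $(K_i,\sigma_i)$. For $x\in K$, the profile obtained by replacing $x_i$ with $z_i$ is written $(z_i,x_{-i})$.

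A leader with cost $L:T\times K\to\mathbb R\cup\{+\infty\}$ chooses $t\in T'$. Then $k$ followers play the game with costs $f_i(t,\cdot)$, where each $f_i:T\times K\to\mathbb R$ is bounded below. The Nikaidô–Isoda function [15] and the gap function of this game are

$$\Psi(t,x,z)=\sum_{i=1}^k\big[f_i(t,x)-f_i(t,z_i,x_{-i})\big],\qquad G(t,x)=\sup_{z\in K}\Psi(t,x,z)\in[0,+\infty).$$

The Nash equilibria and, for $\varepsilon>0$, the strict $\varepsilon$-Nash equilibria form the sets

$$\mathcal N(t)=\{x:G(t,x)=0\},\qquad \widetilde{\mathcal N}^\varepsilon(t)=\{x:G(t,x)<\varepsilon\}.$$

Given a weight $\eta:T'\to[0,1]$, the *intermediate bilevel problem* $(P)$ and its regularization $(P^\varepsilon)$ ask to minimize over $T'$, respectively,

$$C(t)=\eta(t)\inf_{x\in\mathcal N(t)}L(t,x)+(1-\eta(t))\sup_{y\in\mathcal N(t)}L(t,y),$$

$$C^\varepsilon(t)=\eta(t)\inf_{x\in\mathcal N(t)}L(t,x)+(1-\eta(t))\sup_{y\in\widetilde{\mathcal N}^\varepsilon(t)}L(t,y).$$

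Their infima are denoted by $v$ and $v^\varepsilon$. The weights $\eta=1$ and $\eta=0$ give the optimistic and the pessimistic problem.

Problem $(P)$ may have no solution, even for continuous data on compact sets. The main result of Lignola and Morgan [8] provides a substitute. Its assumptions are listed in Section 2. In brief, equilibria exist, $\eta$ is continuous, $T'$ is sequentially compact, and the costs and the gap satisfy semicontinuity and coercivity conditions. Its conclusions are:

- every problem $(P^\varepsilon)$ has a solution;
- $v^\varepsilon\to v$ as $\varepsilon\to0$;
- $(P)$ has a viscosity solution in the following sense, inspired by [2].

**Definition 1.1** [8]**.** A *viscosity solution* of $(P)$ is a limit point $\tilde t\in T'$ of a sequence $(t_n)_n$ such that, for some $\varepsilon_n\downarrow0$, each $t_n$ solves $(P^{\varepsilon_n})$ and $C^{\varepsilon_n}(t_n)\to v$.

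The proof in [8] imports two theorems on marginal functions [6], three results on equilibrium maps [7, 13, 14] and two results on epiconvergence [1]. We use instead two short lemmas on $G$, proved in full, and two direct minimizations:

- To solve $(P^\varepsilon)$, we minimize a single function over the graph of $\mathcal N$. Its sublevel sets are explicit intersections of closed sets.
- To let $\varepsilon\to0$, we fix $t$ and minimize the gap over the profiles that cost the leader too much. The minimum is positive, so these profiles are excluded for small $\varepsilon$. Exchanging two infima then gives $v^\varepsilon\to v$.

Avoiding epiconvergence also matters for generality. With the sequential definition adopted in [8], that intermediate step fails in some Hausdorff spaces (Example 3.2). The proof below covers these spaces too.

The ingredients have precedents. Strict approximate solutions, and their stability when $t$ varies, come from Loridan and Morgan [12] and Morgan and Raucci [13, 14]; see [5] for finite games with one follower. Lemmas 2.1 and 2.2 are scalar counterparts of the facts quoted in [8] from [7, 14]. Minimizing over the graph is the usual treatment of optimistic problems, and a second copy of the follower's variable appears in Zeng's reformulation [17]. For the pessimistic problem with one follower, $\varepsilon$-regularization is studied in [11]. For that problem with continuous finite-dimensional data, Parra and Salas [16, Theorem 5.2] also obtain convergence of values by comparison with a fixed strategy of the leader. Viscosity solutions for other regularizations are developed in [9, 10] and surveyed in [3].

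## 2. Preliminary Results

As in [8], the words closed, compact, continuous and semicontinuous are meant sequentially. They refer to $T'$, $K$ and their product, so limits of profiles are taken in $K$. In [8] the sets $K_i$ lie in Banach spaces, but no linear structure is needed here. We use the conventions $0\cdot(\pm\infty)=0$ and $(+\infty)+(-\infty)=+\infty$.

A function is *coercive* on $X$ if every sequence in $X$ along which it is bounded above has a subsequence converging in $X$.

Finite unions and arbitrary intersections of closed sets are closed. A function is lower semicontinuous exactly when its sublevel sets are closed. Extracting a convergent subsequence from a minimizing sequence gives the Weierstrass theorem:

**(W)** *A lower semicontinuous function with values in $\mathbb R\cup\{+\infty\}$ attains its infimum on every nonempty compact set. If it is real-valued and coercive, it does so on every nonempty closed set.*

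Throughout, as in [8], **$\eta$ is continuous and $\mathcal N(t)\neq\emptyset$ for all $t\in T'$.** The other assumptions are the following.

**(H1)** $T'$ is compact.

**(H2)** $L$ is lower semicontinuous on $T'\times K$.

**(H3)** Each $f_i$ is lower semicontinuous and coercive on $T'\times K$.

**(H4)** For each $i$, each $z_i\in K_i$ and each convergent sequence $(t_n,x_{-i,n})\to(t,x_{-i})$ in $T'\times\prod_{j\ne i}K_j$, there are $z_{i,n}\in K_i$ with
$$\limsup_n f_i(t_n,z_{i,n},x_{-i,n})\le f_i(t,z_i,x_{-i}).$$

**(H5)** $\sum_i f_i(\cdot,x)$ is upper semicontinuous on $T'$ for each $x\in K$.

**(H6)** If $(t_n)_n$ converges in $T'$ and $x_n\in\mathcal N(t_n)$, then $(x_n)_n$ has a convergent subsequence.

**(H7)** $L(t,\cdot)$ is upper semicontinuous on $K$ for each $t\in T'$.

**(H8)** $G(t,\cdot)$ is coercive on $K$ for each $t\in T'$.

**Remark 2.1.** Assumptions (H1)–(H5) are conditions (i)–(v) of [8, Proposition 3.1]. Condition (vi) there is a coercivity requirement on $G$ whose only role is to yield (H6), so we assume just this consequence. It clearly holds when $G$ is coercive on $T'\times K$; see also Example 3.1. Assumptions (H7) and (H8) are those of [8, Proposition 3.2], without the lower semicontinuity of $G(t,\cdot)$, which the next lemma supplies.

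**Lemma 2.1.** *Under* (H3) *and* (H4), *$G$ is lower semicontinuous on $T'\times K$. If* (H1) *and* (H6) *also hold, then the graph*
$$E=\{(t,x)\in T'\times K: x\in\mathcal N(t)\}$$
*is compact.*

**Proof.** Let $(t_n,x_n)\to(t,x)$ and $z\in K$. With $z_n=(z_{1,n},\dots,z_{k,n})$ given by (H4), the lower semicontinuity of the $f_i$ yields
$$\Psi(t,x,z)\le\liminf_n\Psi(t_n,x_n,z_n)\le\liminf_nG(t_n,x_n).$$
Taking the supremum over $z$ proves the first claim. Hence $E=\{G\le0\}$ is closed. By (H1) and (H6), every sequence in $E$ has a convergent subsequence. □

**Lemma 2.2.** *Under* (H1), (H3) *and* (H5), *the set $\{t\in T':G(t,y)\ge\varepsilon\}$ is closed for all $y\in K$ and $\varepsilon>0$.*

**Proof.** By (H3) and (H5), the function
$$h(t,z)=-\Psi(t,y,z)=\sum_if_i(t,z_i,y_{-i})-\sum_if_i(t,y)$$
is lower semicontinuous on $T'\times K$.

It is also coercive. Indeed, $\sum_if_i(\cdot,y)$ is bounded above on $T'$ by (W), and all the $f_i$ are bounded below. So an upper bound on $h(t_n,z_n)$ gives one on each $f_i(t_n,z_{i,n},y_{-i})$. By (H3), $k$ successive extractions then make $(t_n,z_n)_n$ converge.

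By (W), $G(t,y)=-\min_zh(t,z)$. The set in the statement is therefore the projection of the compact set $\{h\le-\varepsilon\}$. It is compact, hence closed because $T$ is Hausdorff. □

## 3. Regularization and Viscosity Solutions

We handle the optimistic and the pessimistic term together by setting
$$\Lambda(t,x,y)=\eta(t)L(t,x)+(1-\eta(t))L(t,y),\qquad \Phi_\varepsilon(t,x)=\sup_{y:\,G(t,y)<\varepsilon}\Lambda(t,x,y).$$
Since $x$ and $y$ occur in different summands,
$$C(t)=\inf_{x\in\mathcal N(t)}\ \sup_{y\in\mathcal N(t)}\Lambda(t,x,y),\qquad C^\varepsilon(t)=\inf_{x\in\mathcal N(t)}\Phi_\varepsilon(t,x).\tag{1}$$

**Proposition 3.1.** *Under* (H1)–(H6), *problem $(P^\varepsilon)$ has a solution for every $\varepsilon>0$.*

**Proof.** For fixed $y$, the function $\Lambda(\cdot,\cdot,y)$ is lower semicontinuous. Indeed, each summand is a product $ah$ with $a\ge0$ continuous and $h>-\infty$ lower semicontinuous. If $p_n\to p$, then $\liminf_na(p_n)h(p_n)\ge a(p)r$ for every real $r<h(p)$, and we let $r\uparrow h(p)$.

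For real $c$, we have the following identity between sets of pairs $(t,x)\in E$:
$$\{\Phi_\varepsilon(t,x)\le c\}=\bigcap_{y\in K}\Big(\{G(t,y)\ge\varepsilon\}\cup\{\Lambda(t,x,y)\le c\}\Big).\tag{2}$$
By Lemma 2.2 the right-hand side is closed, so $\Phi_\varepsilon$ is lower semicontinuous on $E$. By Lemma 2.1 and (W), it has a minimum point $(t_\varepsilon,x_\varepsilon)\in E$. Then (1) gives
$$C^\varepsilon(t_\varepsilon)\le\Phi_\varepsilon(t_\varepsilon,x_\varepsilon)=\inf_E\Phi_\varepsilon=v^\varepsilon.\qquad\square$$

**Proposition 3.2.** *Assume* (H7), (H8), *and that $G(t,\cdot)$ is lower semicontinuous for each $t\in T'$. Then, for every nonempty $U\subseteq T'$,*
$$\lim_{\varepsilon\downarrow0}\ \inf_UC^\varepsilon=\inf_UC.\tag{3}$$
*In particular, $v^\varepsilon\to v$.*

**Proof.** Clearly $C\le C^\varepsilon\le C^{\varepsilon'}$ for $\varepsilon\le\varepsilon'$.

Let $t\in T'$ and let $c>C(t)$ be real. By (1), there is $x\in\mathcal N(t)$ such that
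$$B=\{y\in K:\Lambda(t,x,y)\ge c\}$$
contains no point of $\mathcal N(t)$. Thus $G(t,\cdot)>0$ on $B$. Since $B$ is closed by (H7), (W) gives $\delta>0$ with $G(t,\cdot)\ge\delta$ on $B$; any $\delta$ will do if $B$ is empty. So $G(t,y)<\delta$ implies $\Lambda(t,x,y)<c$, and therefore $C^\delta(t)\le\Phi_\delta(t,x)\le c$.

This proves that $\inf_{\varepsilon>0}C^\varepsilon=C$. Consequently
$$\lim_{\varepsilon\downarrow0}\inf_UC^\varepsilon=\inf_{\varepsilon>0}\inf_UC^\varepsilon=\inf_U\inf_{\varepsilon>0}C^\varepsilon=\inf_UC.\qquad\square$$

**Theorem 3.1** (Lignola and Morgan [8])**.** *Assume* (H1)–(H8). *Then every $(P^\varepsilon)$ has a solution, $v^\varepsilon\to v$ as $\varepsilon\to0$, and $(P)$ has a viscosity solution. More precisely, if $\varepsilon_n\downarrow0$ and $t_n$ solves $(P^{\varepsilon_n})$, then a subsequence of $(t_n)_n$ converges to a viscosity solution.*

**Proof.** Solutions $t_n$ exist by Proposition 3.1. By Lemma 2.1, Proposition 3.2 applies, so $v^\varepsilon\to v$ and $C^{\varepsilon_n}(t_n)=v^{\varepsilon_n}\to v$. By (H1), a subsequence of $(t_n)_n$ converges in $T'$. □

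**Corollary 3.1** [8, Corollary 3.2]**.** *If $T'$ and $K$ are compact and $L,f_1,\dots,f_k$ are continuous on $T'\times K$, then $(P)$ has a viscosity solution.*

**Proof.** Assumption (H4) holds with $z_{i,n}=z_i$. The others follow at once from compactness and continuity. □

For $k=1$, we have $G(t,x)=f_1(t,x)-\inf_Kf_1(t,\cdot)$. The theorem thus includes the optimistic, pessimistic and intermediate bilevel optimization problems, regularized by strict $\varepsilon$-minima.

The existence proof is now complete. We turn to the auxiliary assertions of [8], none of which was needed above. Put
$$(\operatorname{cl}C)(t)=\sup_U\inf_UC,$$
where $U$ runs over the neighbourhoods of $t$ in $T'$.

**Corollary 3.2.** *Let $\varepsilon_n\downarrow0$. Assume* (H1)–(H6) *in part* (a), *and the hypotheses of Proposition* 3.2 *in parts* (b)–(d).

(a) *$C^\varepsilon$ is lower semicontinuous, and every minimizing sequence for $(P^\varepsilon)$ has a subsequence converging to a solution.*

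(b) *If $t_n$ solves $(P^{\varepsilon_n})$, then $(\operatorname{cl}C)(t_n)\to v=\inf_{T'}\operatorname{cl}C$. Every viscosity solution minimizes $\operatorname{cl}C$.*

(c) *$(C^{\varepsilon_n})_n$ epiconverges to $\operatorname{cl}C$ in the neighbourhood sense: for every $t\in T'$,*
$$\sup_U\liminf_n\inf_UC^{\varepsilon_n}=\sup_U\limsup_n\inf_UC^{\varepsilon_n}=(\operatorname{cl}C)(t).$$

(d) *If $T'$ is first countable, the epiconvergence is also sequential. That is, for every $t\in T'$, all sequences $t_n\to t$ satisfy $\liminf_nC^{\varepsilon_n}(t_n)\ge(\operatorname{cl}C)(t)$, and at least one satisfies $\limsup_nC^{\varepsilon_n}(t_n)\le(\operatorname{cl}C)(t)$.*

**Proof.** (a) By (W), $\Phi_\varepsilon$ attains its infimum on each compact set $\{t\}\times\mathcal N(t)$. So $\{C^\varepsilon\le c\}$ is the projection of the compact set (2), and is closed. The second claim follows from (H1).

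(b) Evaluating $v\le\operatorname{cl}C\le C\le C^{\varepsilon_n}$ at $t_n$ shows that $(\operatorname{cl}C)(t_n)$ and $C(t_n)$ tend to $v$. Every neighbourhood $U$ of a limit point contains $t_n$ for infinitely many $n$, so $\inf_UC=v$.

(c) Take the supremum over $U$ in (3).

(d) The first inequality follows from $C^{\varepsilon_n}\ge C$. For the second we may assume $(\operatorname{cl}C)(t)<+\infty$. Take real numbers $c_m$ strictly decreasing to $(\operatorname{cl}C)(t)$, a decreasing neighbourhood base $(U_m)_m$ at $t$, and points $s_m\in U_m$ with $C(s_m)<c_m$. By (3) with $U=\{s_m\}$, there are $n_1<n_2<\cdots$ such that $C^{\varepsilon_n}(s_m)<c_m$ for $n\ge n_m$. Set $t_n=s_m$ for $n_m\le n<n_{m+1}$. □

The first example shows that (H6) cannot be dropped. In particular, condition (vi) of [8, Proposition 3.1] cannot be read as coercivity of $G$ in each variable separately.

**Example 3.1.** Let $T'=[0,1]$, $K_1=K_2=\mathbb R$, $\eta=1$, $L(t,x)=1/(1+x_1^2)$ and
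$$f_1(t,x)=(x_1-x_2)^2+x_2^2,\qquad f_2(t,x)=(x_2-tx_1^2)^2+x_1^2.$$
The data are continuous, both $f_i$ are coercive on $T'\times K$, and
$$G(t,x)=(x_1-x_2)^2+(x_2-tx_1^2)^2.$$
For fixed $t$, a bound on $G$ bounds $|x_1-tx_1^2|$, hence $x_1$ and $x_2$. So all the assumptions except (H6) hold.

We have $\mathcal N(0)=\{(0,0)\}$ and $\mathcal N(t)=\{(0,0),(1/t,1/t)\}$ for $t>0$. Thus $C^\varepsilon(0)=1$ and $C^\varepsilon(t)=t^2/(1+t^2)$ for $t>0$. No problem $(P^\varepsilon)$ has a solution.

The second example shows that first countability cannot simply be omitted from Corollary 3.2(d). Hence the sequential epiconvergence in [8, Proposition 3.2] needs some restriction on $T$, although Theorem 3.1 does not.

**Example 3.2.** We use Franklin's compact space [4]. Let $\mathcal A$ be an infinite maximal family of infinite subsets of $\mathbb N=\{1,2,\dots\}$ with pairwise finite intersections. In $\mathbb N\cup\mathcal A$, let the integers be isolated, and give $A\in\mathcal A$ the basic neighbourhoods $\{A\}\cup(A\setminus F)$ with $F$ finite. Let $T=T'=\mathbb N\cup\mathcal A\cup\{p\}$ be the one-point compactification. It is Hausdorff, and $\mathbb N$ is dense in it.

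By maximality, every sequence of distinct integers has a subsequence converging to some $A\in\mathcal A$. Every sequence of distinct members of $\mathcal A$ converges to $p$. So $T$ is sequentially compact, and no sequence of integers converges to $p$.

Define $g(m)=1/m$ on $\mathbb N$ and $g=0$ elsewhere. This function is continuous. Take
$$k=1,\quad K=\{0,1\},\quad \eta=0,\quad f_1(t,x)=x\,g(t),\quad L(t,x)=x.$$
The hypotheses of Corollary 3.1 hold. Here $C=0$ on $\mathbb N$, while $C=C^\varepsilon=1$ outside $\mathbb N$. By density, $(\operatorname{cl}C)(p)=0$. The greatest sequentially lower semicontinuous minorant of $C$ also vanishes at $p$, since it vanishes on $\mathbb N$ and hence on $\mathcal A$. Yet every sequence $t_n\to p$ eventually lies outside $\mathbb N$, so $C^{\varepsilon_n}(t_n)\to1$.
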